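# Instance-Optimal Online Convex Optimization in the Random Order Model

Claude

*Autonomous unpublished manuscript*

## Abstract

When losses arrive in adversarial order, curvature of their sum is of no use to an online learner. In random order, a strongly convex sum of smooth losses is known to give logarithmic regret. We determine what an *arbitrary* convex cumulative loss is worth. The answer is its *tilt modulus*: the expected drop of its minimum when it is tilted by an average of $t$ randomly signed noise gradients. Up to a constant factor in the noise level, this is the local minimax regret of round $t+1$, in every dimension and for every geometry of the noise. One parameter-free algorithm attains it on every set of convex losses, up to inflating the noise by a factor with geometric tails. No smoothness is needed. We also find the minimax regret, up to universal constants, under every convex growth condition on the cumulative loss, and the same algorithm attains all these rates at once. In Euclidean space, a second algorithm handles non-convex losses at the cost of one logarithm.

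## 1. Introduction

Garber, Korcia and Levy (2020) introduced a version of Online Convex Optimization in which an adversary picks the losses and nature shuffles them. They found that shuffling turns a property of the *sum* of the losses into a resource. If the sum is strongly convex, poly-logarithmic regret is possible in random order, whereas adversarial order forces regret $\Omega(\sqrt T)$ even for convex losses. Sherman et al. (2021) removed the dependence on the dimension and obtained the optimal leading term. Both works require smooth losses and a known curvature parameter.

Strong convexity is only one shape that a cumulative loss can have. Sums of hinge losses, absolute errors or worst-case losses are typically flat in some directions and kinked in others. Their curvature varies with the scale, and the learner does not know it. This leads to a general question: *what is the best possible regret as a function of the cumulative loss itself, and can a single algorithm achieve it?*

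Our main contribution is an answer for convex losses. We attach to the average loss $F$ and a set $\mathcal G$ of noise gradients a number $\omega_t(F,\mathcal G)$, the tilt modulus. A learner who is told $F$, up to a linear term no larger than the sampling error, must still pay about $\omega_t$ in round $t+1$ (Theorem 3.4). A learner who is told nothing nearly matches this by averaging the leaders of all half-samples of the past (Theorem 3.2). We deduce the minimax regret for every convex growth function (Theorem 3.5), and extend the upper bound to non-convex losses in Euclidean space (Theorem 3.7). The first two theorems also hold for i.i.d. losses. To our knowledge, they give the first non-asymptotic local minimax guarantee for general non-smooth stochastic convex optimization in arbitrary dimension and geometry.

Other work on the random order model gives variance-dependent bounds for smooth losses (Sachs et al., 2022; Chen et al., 2023) and conversions from offline or stochastic algorithms (Dong & Yoshida, 2023; Bernasconi et al., 2025; Sakaue & Yoshida, 2026). Our benchmark is modeled on Chatterjee et al. (2016), who described the local complexity of a convex function under noisy gradient queries by a modulus of continuity. They matched it in one dimension, up to logarithms. Duchi & Ruan (2021) developed an asymptotic theory for smooth problems. For i.i.d. losses and polynomial growth, the optimal rates are known (Ramdas & Singh, 2013), as are methods that adapt to the exponent with logarithmic overhead (Juditsky & Nesterov, 2014).

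The tilt modulus is an offset Rademacher complexity (Liang et al., 2015) of *linear* functions. Classical localization (Bartlett et al., 2005) cannot give such a bound, because it relies on uniform convergence of the losses. That fails for convex losses in high dimension, and so does following the leader (Shalev-Shwartz et al., 2009; Feldman, 2016; Carmon et al., 2023).

We use bagging instead (Breiman, 1996; Bühlmann & Yu, 2002). Soloff et al. (2024) showed that bagging stabilizes any rule with bounded outputs in a Hilbert space. Montasser (2026) and Hanneke & Shaeiri (2026) gave leave-one-out analyses of bagged empirical minimizers for robust classification. These are the closest earlier techniques. Our new step bounds the instability by the excess loss of a *less averaged* predictor, which gives a contracting recursion.

Our guarantees are in expectation, and they depend on the noise through a set containing its gradients rather than through its distribution. The algorithms store all past losses, so they are not linear-memory methods.

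## 2. Preliminaries

Throughout, $\mathcal K\subset\mathbb R^d$ is compact and convex with Euclidean diameter at most $D$, and all losses are continuous on $\mathcal K$. We write $\mathcal B$ for the Euclidean unit ball and $\sigma_1,\sigma_2,\dots$ for independent uniform signs. The constant $C$ and those hidden by $O,\Omega,\Theta$ are universal.

**Definition 2.1** (noise set). *Let $\mathcal G\subset\mathbb R^d$ be compact, convex and symmetric, and put $\|u\|_{\mathcal G}=\max_{g\in\mathcal G}\langle g,u\rangle$. We call $\mathcal G$ a noise set for losses $h_1,\dots,h_T$ with average $F$ if each $\xi_i=h_i-F$ satisfies $|\xi_i(u)-\xi_i(v)|\le\|u-v\|_{\mathcal G}$ on $\mathcal K$.*

For example, $G$-Lipschitz losses have noise set $2G\mathcal B$. The definition does not require $F$ to be Lipschitz.

**Definition 2.2** (tilt modulus). *For a convex $F$ and $t\ge1$, let*
$$\omega_t(F,\mathcal G)=\max_{g_1,\dots,g_t\in\mathcal G}\ \mathbb E\Big[\min_{\mathcal K}F-\min_{w\in\mathcal K}\Big(F(w)-\frac1t\sum_{i=1}^t\sigma_i\langle g_i,w\rangle\Big)\Big],$$
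$$\bar\omega_t(F,\mathcal G)=\sum_{j\ge1}2^{-j}\,\omega_t(F,j\mathcal G).$$

**Definition 2.3** (growth). *Let $\varphi:[0,D]\to[0,\infty)$ be continuous and convex with $\varphi(0)=0$. We say $F$ has growth $\varphi$ if $F(w)-F(w^*)\ge\varphi(\|w-w^*\|)$ for some $w^*\in\mathcal K$ and all $w\in\mathcal K$. We write $\varphi^*(\lambda)=\max_{0\le x\le D}(\lambda x-\varphi(x))$.*

## 3. Random Order Model

In round $t$ the learner plays $w_t\in\mathcal K$, pays $f_t(w_t)$, and observes the function $f_t$.

**Assumption 3.1** (random order). *An instance $h_1,\dots,h_T$ is fixed in advance, and $f_t=h_{\pi(t)}$ for a uniformly random permutation $\pi$.*

We let $F=\frac1T\sum_ih_i$, fix a minimizer $w^*$, and call $r_t=\mathbb E f_t(w_t)-F(w^*)$ the regret of round $t$. Thus $\mathbb E[\mathrm{regret}_T]=\sum_tr_t$.

> **Algorithm 1** Follow the Bagged Leader
>
> play any $w_1\in\mathcal K$
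>
> **for** $t=1,\dots,T-1$:
> - for each $U\subseteq[t]$ of size $\lceil t/2\rceil$, let $v_U\in\arg\min_{\mathcal K}\sum_{i\in U}f_i$
> - play $w_{t+1}=$ the average of the points $v_U$

Ties are broken by any fixed rule that depends only on the function being minimized. For $G$-Lipschitz losses, averaging over $M$ random subsets instead of all of them changes $r_{t+1}$ by at most $GD/\sqrt M$. Polynomially many offline convex problems therefore suffice.

### 3.1. Arbitrary Convex Cumulative Losses

**Main Results.** Our first theorem bounds the regret of every round after the first. It holds for all noise sets of the instance simultaneously, since the algorithm uses none of them.

**Theorem 3.2.** *Let the losses be convex, with average $F$ and noise set $\mathcal G$. Under Assumption 3.1, Algorithm 1 satisfies*
$$r_{t+1}\le\bar\omega_t(F,120\,\mathcal G)\qquad\text{for all }1\le t<T.$$

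A learner who knows $F$ can play $w^*$, so a lower bound must let $F$ vary. We let it vary only by a linear term of the size of the sampling error.

**Definition 3.3** (local minimax regret). *A $t$-perturbation of $(F,\mathcal G)$ is a random instance of $T$ convex losses with noise set $\mathcal G$ and average $F-\langle Y,\cdot\rangle$, where*
$$\mathbb E\chi(Y)\le\max_{g_1,\dots,g_t\in\mathcal G}\mathbb E\chi\Big(\frac1t\sum_{i=1}^t\sigma_ig_i\Big)\quad\text{for every convex }\chi:\mathbb R^d\to\mathbb R.$$
*Let $\mathcal M_t(F,\mathcal G)$ be the infimum, over algorithms that know $F,\mathcal G,t,T$, of the supremum of $\mathbb E\,r_{t+1}$ over $t$-perturbations.*

**Theorem 3.4.** *For every convex $F$, every $\mathcal G$ and all $1\le t<T$,*
$$\omega_t(F,\mathcal G/40)\le\mathcal M_t(F,\mathcal G)\le\omega_t(F,\mathcal G).$$
*On every $t$-perturbation, Algorithm 1 satisfies $\mathbb E\,r_{t+1}\le\bar\omega_t(F,240\,\mathcal G)$.*

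The difference between $\omega_t$ and $\bar\omega_t$ matters only when $F$ grows almost linearly along some ray from $w^*$. Suppose that for some $\theta\in(0,1)$,
$$F\big(\tfrac{w+w^*}2\big)-F(w^*)\le\tfrac\theta2\big(F(w)-F(w^*)\big)\quad\text{for all }w\in\mathcal K.\tag{1}$$
Convexity alone gives this with $\theta=1$. Under (1), Algorithm 1 is within a factor of $\mathcal M_t$ that depends only on $\theta$.

Without (1) we do not prove a constant factor. We still have, for every integer $J\ge1$,
$$\bar\omega_t(F,\mathcal G)\le\omega_t(F,J\mathcal G)+(J+2)2^{-J}\max_{u,v\in\mathcal K}\|u-v\|_{\mathcal G}.\tag{2}$$
So the loss is at most a logarithmic factor in the noise level and a polynomially small additive term.

Theorems 3.2 and 3.4 also hold for i.i.d. losses from a finitely supported distribution. There $F$ is the expected loss and $r_{t+1}$ is the excess risk after $t$ samples.

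### 3.2. Cumulative Growth Conditions

The next theorem replaces cumulative strong convexity by an arbitrary growth function.

**Theorem 3.5.** *Let $\varphi(D)\le GD/4$ and*
$$\Lambda_T=\sum_{t=1}^T\varphi^*\big(G/\sqrt t\big).$$
*Algorithm 1 has expected regret $O(\Lambda_T)$ on every instance of convex $G$-Lipschitz losses whose average has growth $\varphi$. Conversely, there is an interval $\mathcal K$ of length at most $D$ on which every algorithm, even one that knows $\varphi,G,T$, has expected regret $\Omega(\Lambda_T)$ on some such instance.*

Adapting to $\varphi$ therefore costs only a constant factor. For $\varphi(x)=\alpha x^p$, the regret grows as $T^{(p-2)/(2p-2)}$ if $p>2$ and as $\log T$ if $p=2$. It stays bounded if $1\le p<2$.

Theorem 3.2 also applies outside Euclidean geometry.

**Corollary 3.6.** *Let the losses be convex and $T\ge2$.*

*(a) If the losses are $G$-Lipschitz and $F$ is $\alpha$-strongly convex, both in the same arbitrary norm, then Algorithm 1 has expected regret $O(\frac{G^2}\alpha\log T)$.*

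*(b) Let $\mathcal K$ be an $\ell_1$ ball centered at the origin, and let $w^*$ be an $s$-sparse point of its boundary. If the losses are $G$-Lipschitz in $\ell_1$ and $F(w)-F(w^*)\ge\frac\alpha2\|w-w^*\|_2^2$, then the expected regret is $O(\frac{sG^2}\alpha\log(2d)\log T)$.*

### 3.3. Non-convex Losses

**Theorem 3.7.** *Let the losses be differentiable with gradients of Euclidean norm at most $G$ on $\mathcal K$, and assume only that their average $F$ is convex. There is an algorithm, depending only on $\mathcal K,G,D,T$, with*
$$r_{t+1}\le\bar\omega_t\big(F,\ CG\sqrt{\log(2t)}\,\mathcal B\big)+CGD/t^2\qquad\text{for all }1\le t<T.$$
*If $F$ has growth $\varphi$ as in Theorem 3.5, its expected regret is $O(\Lambda_T\log(2T))$.*

*Table 1. Regret in random order. The first bound holds with high probability and the others in expectation.*

| Individual losses | Average loss | Curvature known? | Regret | Source |
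|---|---|---|---|---|
| $\beta$-smooth | $\alpha$-strongly convex | yes | $\tilde O\big(\frac{d\beta^2(G+D\beta)G}{\alpha^3}\log T\big)$ | Garber et al. (2020) |
| $\beta$-smooth | $\alpha$-strongly convex | yes | $O(\frac{G^2}\alpha\log T)$ plus a term depending on $\beta$ | Sherman et al. (2021) |
| convex | arbitrary | no | $r_1+\sum_{t<T}\bar\omega_t(F,120\mathcal G)$ | Theorem 3.2 |
| convex | growth $\varphi$ | no | $\Theta(\Lambda_T)$ | Theorem 3.5 |
| convex | $\alpha$-strongly convex, any norm | no | $O(\frac{G^2}\alpha\log T)$ | Corollary 3.6 |
| non-convex | convex, growth $\varphi$ | no | $O(\Lambda_T\log T)$ | Theorem 3.7 |

## 4. Proofs: Main Ideas and Techniques

Complete proofs are in Appendix A.

### 4.1. Proof Sketch for the upper bounds

Fix the bag size $m$ and let the pool from which bags are drawn grow from $m$ to $t\approx2m$ losses. Let $P_s$ be the excess loss of the bagged leader on a pool of size $s$. Let $\Delta_s$ be how far it moves when one loss is removed.

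Convexity gives $P_s\le3\Delta_s$. In the other direction, $\Delta_s$ equals a correlation between the bagged leader on a pool of size $s-k$ and an average of $k$ vectors from $\mathcal G$. Fenchel's inequality for $F$ splits this correlation and yields $6\Delta_s\le P_{s-k}+\omega_k(F,12\mathcal G)$. Each enlargement of the pool thus halves the error, up to a tilt modulus, even when every individual leader overfits. Enlargements of size about $t/j^2$ give the series $\bar\omega_t$.

For non-convex losses we bag a restarted gradient method instead of the leader.

### 4.2. Proof Sketch for the lower bounds

For Theorem 3.4 we tilt $F$ by $10t$ randomly signed vectors, of which the learner sees at most $t$.

Theorem 3.5 requires one instance that is hard at all time scales. We use a piecewise linear function whose slopes lie in the gaps of a Cantor set, and choose the tilt from that set. A learner who knew the exact composition of the instance could recover its losses by predicting the last rounds. We therefore keep the composition random and bound this gain by a relative entropy.

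## References

Bartlett, P., Bousquet, O., and Mendelson, S. Local Rademacher complexities. *Annals of Statistics*, 2005.

Bernasconi, M., Celli, A., Colini-Baldeschi, R., Fusco, F., Leonardi, S., and Russo, M. Online learning in the random order model. arXiv:2510.02820, 2025.

Breiman, L. Bagging predictors. *Machine Learning*, 1996.

Bühlmann, P. and Yu, B. Analyzing bagging. *Annals of Statistics*, 2002.

Carmon, D., Livni, R., and Yehudayoff, A. The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398, 2023.

Chatterjee, S., Duchi, J., Lafferty, J., and Zhu, Y. Local minimax complexity of stochastic convex optimization. *NeurIPS*, 2016.

Chen, S., Zhang, Y.-J., Tu, W.-W., Zhao, P., and Zhang, L. Optimistic online mirror descent for bridging stochastic and adversarial online convex optimization. arXiv:2302.04552, 2023.

Dong, J. and Yoshida, Y. A batch-to-online transformation under random-order model. arXiv:2306.07163, 2023.

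Duchi, J. and Ruan, F. Asymptotic optimality in stochastic optimization. *Annals of Statistics*, 2021.

Feldman, V. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

Garber, D., Korcia, G., and Levy, K. Y. Online convex optimization in the random order model. *ICML*, 2020.

Hanneke, S. and Shaeiri, A. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

Juditsky, A. and Nesterov, Y. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. *Stochastic Systems*, 2014.

Kakade, S., Shalev-Shwartz, S., and Tewari, A. Regularization techniques for learning with matrices. *JMLR*, 2012.

Liang, T., Rakhlin, A., and Sridharan, K. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

Montasser, O. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

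Ramdas, A. and Singh, A. Optimal rates for stochastic convex optimization under Tsybakov noise condition. *ICML*, 2013.

Sachs, S., Hadiji, H., van Erven, T., and Guzmán, C. Between stochastic and adversarial online convex optimization: Improved regret bounds via smoothness. arXiv:2202.07554, 2022.

Sakaue, S. and Yoshida, Y. From average sensitivity to small-loss regret bounds under random-order model. arXiv:2602.09457, 2026.

Shalev-Shwartz, S., Shamir, O., Srebro, N., and Sridharan, K. Stochastic convex optimization. *COLT*, 2009.

Sherman, U., Koren, T., and Mansour, Y. Optimal rates for random order online optimization. *NeurIPS*, 2021.

Soloff, J. A., Barber, R. F., and Willett, R. Stability via resampling: statistical problems beyond the real line. arXiv:2405.09511, 2024.

Szarek, S. On the best constants in the Khinchin inequality. *Studia Mathematica*, 1976.

## A. Analysis

### A.1. Properties of the Tilt Modulus

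Subtracting constants, we assume $h_i(w^*)=0$ for all $i$, so that $F\ge F(w^*)=0$. Define
$$\Psi(y)=\max_{w\in\mathcal K}\big(\langle y,w-w^*\rangle-F(w)\big),\qquad\Gamma(n,a)=\max_{g_1,\dots,g_n\in\mathcal G}\mathbb E\Psi\Big(a\sum_{i=1}^n\sigma_ig_i\Big).$$
The function $\Psi$ is convex and nonnegative, $\Psi(0)=0$, and
$$\min_{\mathcal K}\big(F-\langle y,\cdot\rangle\big)=-\langle y,w^*\rangle-\Psi(y).\tag{3}$$
We abbreviate $\omega_t(s)=\omega_t(F,s\mathcal G)$, and likewise for $\bar\omega_t$. By (3), $\omega_t(s)=\Gamma(t,s/t)$.

**Lemma A.1.**

1. *$\Gamma$ is nondecreasing in both arguments, and $c\,\Gamma(n,a)\le\Gamma(n,ca)$ for $c\ge1$.*
2. *$\Gamma(n,a\sqrt{q/2})\le\Gamma(qn,a)$ for integers $q\ge1$.*
3. *$\omega_k(s)\le\omega_t(2s\sqrt{t/k})$ for $k\le t$.*
4. *$\max_{g\in\mathcal G}\Psi(sg)\le\omega_1(2s)$.*

*Proof.* Part 1 follows from $0\in\mathcal G$ and $\Psi(cy)\ge c\Psi(y)\ge0$.

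For part 2, repeat each $g_i$ exactly $q$ times. Its coefficient is a sum of $q$ signs, which is distributed as a uniform sign times an independent magnitude. The expected magnitude is at least $\sqrt{q/2}$ (Szarek, 1976). Apply Jensen's inequality to the magnitudes.

Part 3 follows from parts 1 and 2 with $q=\lfloor t/k\rfloor\ge t/(2k)$. For part 4, $\Psi(sg)\le\Psi(sg)+\Psi(-sg)\le2\omega_1(s)\le\omega_1(2s)$. ∎

### A.2. Stability of Bagging

Fix $t<T$ and $m=\lceil t/2\rceil$. Let $A$ be any map from $m$-subsets of $[T]$ to $\mathcal K$. For $|S|\ge m$, let $\bar A(S)$ be the average of $A$ over the $m$-subsets of $S$. With $S_s=\{\pi(1),\dots,\pi(s)\}$, define
$$P_s=\mathbb EF(\bar A(S_s)),\qquad X_s=\mathbb E\,\xi_{\pi(s)}(\bar A(S_s)),\qquad N_s=\mathbb E\,\xi_{\pi(s+1)}(\bar A(S_s))$$
for $m\le s\le t$, and
$$\Delta_s=\mathbb E\|\bar A(S_s)-\bar A(S_{s-1})\|_{\mathcal G}$$
for $m<s\le t$. Given $S_s$, the index $\pi(s)$ is uniform in $S_s$. Playing $\bar A(S_t)$ in round $t+1$ gives $r_{t+1}=P_t+N_t$.

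The next two lemmas do not use convexity of the individual losses.

**Lemma A.2.** *For $m<s\le t$, $1\le k\le s-m$ and $\lambda>0$,*
$$\lambda\Delta_s\le P_{s-k}+\omega_k(2\lambda).$$

*Proof.* Fix $S$ of size $s$. For each $i\in S$ choose $g_i\in\mathcal G$ with
$$\langle g_i,\bar A(S\setminus i)-\bar A(S)\rangle=\|\bar A(S\setminus i)-\bar A(S)\|_{\mathcal G}.$$
Write $\bar g_I$ for the average of the $g_i$ over a set $I$. Let $I$ be a uniform $k$-subset of $S$. Then $\mathbb E\bar A(S\setminus I)=\bar A(S)$ and $\mathbb E[\bar A(S\setminus I)\mid i\in I]=\bar A(S\setminus i)$. Hence
$$\begin{aligned}\frac\lambda s\sum_{i\in S}\|\bar A(S\setminus i)-\bar A(S)\|_{\mathcal G}&=\mathbb E\big\langle\lambda(\bar g_I-\bar g_S),\ \bar A(S\setminus I)-w^*\big\rangle\\&\le\mathbb EF(\bar A(S\setminus I))+\mathbb E\Psi\big(\lambda(\bar g_I-\bar g_S)\big),\end{aligned}$$
where the inequality is the definition of $\Psi$.

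Since $s\le2m$, we have $2k\le s$. Let $I'$ be a uniform $k$-subset of $S\setminus I$. Then
$$\mathbb E[\bar g_I-\bar g_{I'}\mid I]=\tfrac s{s-k}(\bar g_I-\bar g_S).$$
By Jensen's inequality and monotonicity of $\Psi$ along rays, the last term above is at most $\mathbb E\Psi(\lambda(\bar g_I-\bar g_{I'}))$.

Match $I$ with $I'$ at random, into pairs $(i_l,i_l')$. Swapping the members of a pair preserves the joint law. So $\bar g_I-\bar g_{I'}$ is distributed as $\frac1k\sum_l\sigma_l(g_{i_l}-g_{i'_l})$. Each difference lies in $2\mathcal G$, so the term is at most $\omega_k(2\lambda)$.

Finally, average over $S=S_s$. The set $S_s\setminus I$ is distributed as $S_{s-k}$. ∎

The following is the replace-one argument for sampling without replacement, as in Sherman et al. (2021).

**Lemma A.3.** *For $m<s\le t$, $|X_s|\le2\Delta_s$ and $|N_s|\le2\Delta_s$.*

*Proof.* Let $S'=S_{s-1}\cup\{\pi(s+1)\}$. By symmetry, $X_s=\mathbb E\,\xi_{\pi(s+1)}(\bar A(S'))$. The triangle inequality through $\bar A(S_{s-1})$ gives
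$$|N_s-X_s|\le\mathbb E\|\bar A(S_s)-\bar A(S')\|_{\mathcal G}\le2\Delta_s.$$
Since $\sum_i\xi_i\equiv0$, we have $sX_s+(T-s)N_s=0$. Thus $X_sN_s\le0$, and the claim follows. ∎

### A.3. Proof of Theorem 3.2

Let $A(U)$ be the selected minimizer of $\sum_{i\in U}h_i$. Algorithm 1 plays $\bar A(S_t)$ in round $t+1$. Comparing with $w^*$ gives
$$\sum_{i\in U}h_i(A(U))\le0.\tag{4}$$

**Lemma A.4.** *For every $m$-subset $U$, $F(A(U))\le\|A(U)-w^*\|_{\mathcal G}\le\omega_1(4)$. For $m<s\le t$, $P_s\le3\Delta_s$.*

*Proof.* Let $u=A(U)-w^*$. By (4), $F(A(U))\le-\frac1m\sum_{i\in U}\xi_i(A(U))\le\|u\|_{\mathcal G}$. Therefore
$$\|u\|_{\mathcal G}\le2\|u\|_{\mathcal G}-F(A(U))\le\max_{g\in\mathcal G}\Psi(2g)\le\omega_1(4).$$

For the second claim, fix $S$ of size $s$. Let $a_i$ be the average of $A(U)$ over the $m$-subsets of $S$ that contain $i$. Then
$$\bar A(S)=\frac1s\sum_{i\in S}a_i,\qquad\bar A(S)=\frac ms\,a_i+\frac{s-m}s\,\bar A(S\setminus i).$$
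As $s\le2m$, the second identity gives $\|a_i-\bar A(S)\|_{\mathcal G}\le\|\bar A(S)-\bar A(S\setminus i)\|_{\mathcal G}$.

By convexity of each $h_i$, the quantity $\frac1s\sum_{i\in S}h_i(a_i)$ is at most the average over $U$ of $\frac1m\sum_{i\in U}h_i(A(U))$. By (4), this is nonpositive. Consequently
$$\begin{aligned}F(\bar A(S))&\le\frac1s\sum_{i\in S}F(a_i)\le-\frac1s\sum_{i\in S}\xi_i(a_i)\\&\le-\frac1s\sum_{i\in S}\xi_i(\bar A(S))+\frac1s\sum_{i\in S}\|\bar A(S)-\bar A(S\setminus i)\|_{\mathcal G}.\end{aligned}$$
Taking expectations and using Lemma A.3 gives $P_s\le-X_s+\Delta_s\le3\Delta_s$. ∎

If $t=1$, Lemma A.4 gives $r_2=P_1+N_1\le2\omega_1(4)\le\bar\omega_1(120)$.

Let $t\ge2$. Put $Q_m=P_m$ and $Q_s=3\Delta_s$ for $s>m$, so that $P_s\le Q_s$. Lemma A.2 with $\lambda=6$ gives
$$Q_s\le\tfrac12Q_{s-k}+\tfrac12\omega_k(12)\qquad(1\le k\le s-m).\tag{5}$$
Induction with $k=1$, starting from $Q_m\le\omega_1(4)$, shows that $Q_s\le\omega_1(12)$ for all $s$.

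Let $k_j=\lfloor t/(2j(j+1))\rfloor$. These integers are nonincreasing and sum to at most $\lfloor t/2\rfloor=t-m$. Starting at $s=t$, apply (5) with $k_1,k_2,\dots$ as long as they are positive. Bound the remaining $Q_s$ by $\omega_1(12)$. This gives
$$Q_t\le\sum_{j\ge1}2^{-j}\,\omega_{\max(k_j,1)}(12).$$
Since $\max(k_j,1)\ge t/(8j^2)$, Lemma A.1(3) bounds the $j$th modulus by $\omega_t(24\sqrt8\,j)\le\omega_t(68j)$. Therefore
$$r_{t+1}=P_t+N_t\le5\Delta_t=\tfrac53Q_t\le\tfrac53\bar\omega_t(68)\le\bar\omega_t(120).$$

For i.i.d. losses, let $h_1,h_2,\dots$ be the draws, which are exchangeable. The only change is in Lemma A.3, where now $N_s=0$. ∎

### A.4. Proof of Theorem 3.4

**Upper bounds.** By (3), playing $w^*$ on a perturbation has expected regret $\mathbb E\Psi(Y)\le\omega_t(1)$. This proves $\mathcal M_t\le\omega_t(1)$.

Next fix $Y$ and write $Z=\frac st\sum_i\sigma_ig_i$. By (3) and convexity,
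$$\omega_t(F-\langle Y,\cdot\rangle,s\mathcal G)=\max_{g_i\in\mathcal G}\mathbb E\Psi(Y+Z)-\Psi(Y)\le\tfrac12\Psi(2Y)+\tfrac12\omega_t(2s).$$
For $s\ge1$, the expectation over $Y$ is at most $\omega_t(2s)$. Apply Theorem 3.2 to each realized instance and average to obtain the bound for Algorithm 1.

**Lower bound.** Let $k=\min(10t,T)$, $q=\lfloor T/k\rfloor$ and $a=q/(2T)$. Then $\frac1{40t}\le a\le\frac1{2k}$. Choose $g_1,\dots,g_k$ attaining $\Gamma(k,a)$.

For each $i\in[k]$, the instance contains $q$ copies of $F-\frac12\sigma_i\langle g_i,\cdot\rangle$, which we call losses of type $i$. The remaining losses equal $F$. The tilt is $Y=a\sum_i\sigma_ig_i\in\mathcal G/2$, so $\mathcal G$ is a noise set. Moreover, $Y$ is the average over $t$-subsets $I\subseteq[k]$ of $\frac1t\sum_{i\in I}\sigma_i(ak\,g_i)$. By Jensen's inequality, the instance is a $t$-perturbation. By (3), the expected minimum of its average loss is $-\Gamma(k,a)$.

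Reveal to the learner the types and signs of the first $t$ losses. The signs of unseen types remain uniform. So the conditional mean of $f_{t+1}$ is $F-\langle Y',\cdot\rangle$, where
$$Y'=\sum_{i\text{ seen}}\frac{q-n_i}{2(T-t)}\,\sigma_ig_i$$
and $n_i$ counts the observed losses of type $i$. The types are independent of the signs, so $\mathbb EY'=0$. By (3), every learner has
$$\mathbb E\,r_{t+1}\ge\Gamma(k,a)-\mathbb E\Psi(Y').$$

If $k=T$, then $q=1$ and $Y'=0$. Otherwise $k=10t<T$, and $Y'$ has at most $t$ terms, with coefficients in $[0,10a/9]$. Then $\mathbb E\Psi(Y')\le\Gamma(t,10a/9)$, while Lemma A.1 and $\sqrt5>20/9$ give
$$\Gamma(10t,a)\ge\Gamma(t,\sqrt5\,a)\ge2\,\Gamma(t,10a/9).$$
In both cases $\mathbb E\,r_{t+1}\ge\Gamma(t,a)\ge\omega_t(1/40)$.

For i.i.d. losses, use the uniform distribution on $k=10t$ types and $a=1/(2k)$. All coefficients of $Y'$ then equal $a$, and the same argument applies. ∎

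**The remarks after Theorem 3.4.** Under (1), for $u=w-w^*$,
$$\langle y/\theta,u\rangle-F(w)\le\tfrac2\theta\big(\langle y,u/2\rangle-F(w^*+u/2)\big).$$
Hence $\omega_t(s/\theta)\le\frac2\theta\omega_t(s)$. The modulus thus grows polynomially in $s$, and $\bar\omega_t(240)\le C_\theta\,\omega_t(1/40)$.

Inequality (2) follows from $\omega_t(j)\le j\max_{u,v}\|u-v\|_{\mathcal G}$ and $\sum_{j>J}j2^{-j}=(J+2)2^{-J}$.

### A.5. Proof of Theorem 3.5

**Upper bound.** Growth gives $\Psi(y)\le\varphi^*(\|y\|)$. Also $\varphi^*(\lambda)\le\lambda D$ and $GD\le\frac43\varphi^*(G)\le\frac43\Lambda_T$. For an integer $s\ge1$,
$$\sum_{t\le T}\varphi^*(sG/\sqrt t)\le2s^2GD+s^2\Lambda_T\le4s^2\Lambda_T.$$
Here the terms with $t<s^2$ contribute at most $2s^2GD$, and for the others we used $s/\sqrt t\le\lfloor t/s^2\rfloor^{-1/2}$.

For $g_i\in\mathcal B$, the variable $Z=\|\sum_{i\le t}\sigma_ig_i\|/\sqrt t$ has $\mathbb EZ^4\le3$. So $\Pr(Z>z-1)\le48/z^4$ for integers $z\ge1$. It follows that
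$$\sum_{t\le T}\omega_t(F,sG\mathcal B)\le\sum_{z\ge1}\frac{48}{z^4}\sum_{t\le T}\varphi^*(szG/\sqrt t)=O(s^2\Lambda_T).$$
Since $\sum_jj^22^{-j}<\infty$, also
$$\sum_{t\le T}\bar\omega_t(F,sG\mathcal B)=O(s^2\Lambda_T).\tag{6}$$
Combine (6) with Theorem 3.2 and $r_1\le GD$.

**Lower bound.** Rescale so that $G=1$. On $[0,D]$, consider the instance in which all losses equal $w$ and the one in which all equal $-w$. Both have growth $\varphi$, and every algorithm has expected regret at least $D/2$ on one of them. It remains to handle the part of $\Lambda_T$ that exceeds $O(D)$.

*Step 1: scales.* Let $\eta=10^{-5}$. Call an integer $i\ge0$ admissible if $16^i\le\eta T/576$. Let $a_i$ be the largest $x\in[0,D]$ with $\varphi(x)\le4^{-i}x/32$. By convexity this inequality holds on all of $[0,a_i]$, and $a_i$ is nonincreasing in $i$.

For $t\ge1024\cdot16^i$ we have $\varphi^*(1/\sqrt t)\le4^{-i}a_i/32$. The ranges $1024\cdot16^i\le t<1024\cdot16^{i+1}$ with $i$ admissible cover all $t\in[1024,\eta T]$. The terms of $\Lambda_T$ are nonincreasing and at most $D$, so
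$$\Lambda_T=O\Big(D+\sum_{i\text{ admissible}}4^ia_i\Big).$$
If the sum vanishes, we are done.

Otherwise, group the admissible $i$ with $a_i>0$ by the integer $c$ for which $4^{-c-1}D<a_i\le4^{-c}D$. From each group keep the largest $i$, and assign it $\delta=4^{-i}/8$ and $\rho=4^{-c-2}D$. We obtain pairs $(\delta_j,\rho_j)_{j\le L}$ with
$$\delta_{j+1}\le\delta_j/4,\qquad\rho_{j+1}\le\rho_j/4,\qquad\varphi(x)\le\delta_jx/4\ \text{ for }x\le4\rho_j.$$
Put $B=\sum_j\rho_j/\delta_j$ and $\rho_{L+1}=0$. Summing a geometric series within each group shows that $\Lambda_T=O(D+B)$. It suffices to prove a lower bound of $\Omega(B)$.

*Step 2: the losses.* For a sign string $\nu$, let $y(\nu)=\sum_l\nu_l\delta_l$, so that $|y(\nu)|\le1/6$. For every $j\le L$ and $\nu\in\{\pm1\}^{j-1}$, take a linear piece of length $\rho_j$ and slope $y(\nu)$. Concatenate the pieces in increasing order of slope. This defines a convex function $H$ on an interval $\mathcal K$ of length at most $2\rho_1\le D$.

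Fix $\sigma\in\{\pm1\}^L$ and $j\le L$. The pieces whose strings begin with $\sigma_1,\dots,\sigma_j$ have total length at most $2\rho_{j+1}$. Every other string is either a shorter prefix of $\sigma$ or differs from $\sigma$ within the first $j$ positions. In both cases its slope differs from $y(\sigma)$ by at least $2\delta_j/3$.

Let $|y'-y(\sigma)|\le\delta_L/6$. The case $j=L$ shows that $F_{y'}(w)=H(w)-y'w$ has a unique minimizer $u=u(\sigma)$, independent of $y'$. For $x=|w-u|>0$, choose $j$ with $4\rho_{j+1}<x\le4\rho_j$. Between $u$ and $w$, the function $F_{y'}$ is monotone and has absolute slope at least $\delta_j/2$ on at least half of the length. Hence
$$F_{y'}(w)-F_{y'}(u)\ge\frac{\delta_jx}4\ge\max\Big\{\varphi(x),\frac{x^2}{16B}\Big\}.\tag{7}$$

Draw $\sigma$ uniformly and write $y=y(\sigma)$. Under $\mathbb P_\sigma$, let $z_1,\dots,z_T\in\{\pm\frac12\}$ be i.i.d. with mean $y$. Set $f_t(w)=H(w)-z_tw$, which is convex and $1$-Lipschitz.

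Let $\mathbb Q_\sigma$ be $\mathbb P_\sigma$ conditioned on $|\frac1T\sum_tz_t-y|\le\delta_L/6$. By Chebyshev's inequality and admissibility, the excluded event has probability at most $9/(T\delta_L^2)\le\eta$. The law $\mathbb Q_\sigma$ is exchangeable, so it is a mixture of random-order instances. By (7), all of them have growth $\varphi$.

*Step 3: the cost of learning.* Let $e_t=F_y(w_t)-F_y(u)\ge0$ and $\tau_j=1/(64\delta_j^2)$, which is a power of $16$. The piece with string $(\sigma_1,\dots,\sigma_{j-1})$ lies to the left of $u$ if $\sigma_j=1$ and to the right otherwise. Unless $w_t$ is strictly on the same side of its midpoint as $u$, we have $e_t\ge\delta_j\rho_j/3$.

Flipping $\sigma_j$ changes the law of one observation by relative entropy at most $(2\delta_j)^2/(2/9)=18\delta_j^2$. For $t\le\tau_j$, Pinsker's inequality bounds the total variation between the two histories by $3/8$. Averaged over $\sigma$, the learner therefore chooses the wrong side with probability at least $1/4$ under $\mathbb P$, and at least $1/4-\eta\ge1/8$ under $\mathbb Q$.

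The windows $\tau_j/2<t\le\tau_j$ are disjoint, so
$$\sum_t\mathbb E_{\mathbb Q}e_t\ge\sum_j\frac{\tau_j}2\cdot\frac18\cdot\frac{\delta_j\rho_j}3=\frac B{3072}.$$

*Step 4: the gain from conditioning.* Let $d_t=\mathbb E_{\mathbb Q_\sigma}[z_t\mid z_1,\dots,z_{t-1}]-y$. The chain rule and Pinsker's inequality give
$$2\sum_t\mathbb E_{\mathbb Q_\sigma}d_t^2\le\mathrm{KL}(\mathbb Q_\sigma\|\mathbb P_\sigma)\le\log\frac1{1-\eta}\le2\eta.$$
The conditional mean of $f_t(w_t)-f_t(u)$ is $e_t-d_t(w_t-u)$. By (7),
$$e_t-d_t(w_t-u)\ge\frac{e_t}2+\frac{(w_t-u)^2}{32B}-d_t(w_t-u)\ge\frac{e_t}2-8Bd_t^2.$$
The expected regret is thus at least $B/6144-8\eta B=\Omega(B)$. Some instance in the mixture attains this bound. ∎

### A.6. Proof of Corollary 3.6

(a) The conjugate of a closed $\alpha$-strongly convex function is $(1/\alpha)$-smooth in the dual norm (Kakade et al., 2012). Hence
$$\tfrac12\big(\Psi(y+g)+\Psi(y-g)\big)\le\Psi(y)+\frac{\|g\|_*^2}{2\alpha}.$$
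Let $\mathcal G$ be the dual ball of radius $2G$. Applying this inequality $t$ times gives $\omega_t(s)\le2s^2G^2/(\alpha t)$. Also, with $x=\|w_1-w^*\|$, the inequalities $\frac\alpha2x^2\le r_1\le Gx$ give $r_1\le2G^2/\alpha$. Sum Theorem 3.2 over $t$.

(b) For $u=w-w^*$, the constraint $\|w\|_1\le\|w^*\|_1$ implies $\|u\|_1\le2\sqrt s\|u\|_2$. So $F(w)\ge\alpha\|u\|_1^2/(8s)$. This gives $\Psi(y)\le2s\|y\|_\infty^2/\alpha$ and $r_1\le8sG^2/\alpha$.

For $\|g_i\|_\infty\le2G$, Hoeffding's inequality and a union bound give
$$\mathbb E\Big\|\frac1t\sum_i\sigma_ig_i\Big\|_\infty^2=O\big(G^2\log(2d)/t\big).$$
Sum Theorem 3.2 over $t$. ∎

### A.7. Proof of Theorem 3.7

For $t<16$, any prediction has $r_{t+1}\le GD$, which suffices. Let $t\ge16$, $m=\lceil t/2\rceil$ and $\mathcal G=2G\mathcal B$.

**The base rule.** Given an $m$-subset $U$, order it at random and generate $m$ indices by the resampling device of Sherman et al. (2021). When $c$ distinct indices have been used, repeat a uniformly chosen one of them with probability $c/T$. Otherwise take the next unused element of $U$. If $U$ is uniform, the resulting indices are i.i.d. uniform in $[T]$.

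On the corresponding losses, run the shrinking-ball scheme of Juditsky & Nesterov (2014), with $J=\lceil2\log_2m\rceil$ phases of $n=\lfloor m/J\rfloor\ge1$ steps each. Fix $v_0\in\mathcal K$ and let $R_j=2^{1-j}D$. Phase $j$ runs projected gradient descent from $v_{j-1}$ on
$$\mathcal K_j=\mathcal K\cap(v_{j-1}+R_j\mathcal B)$$
with step size $R_j/(G\sqrt n)$. Its average iterate is $v_j$.

Let $A(U)=\mathbb E[v_J\mid U]$. The algorithm plays $\bar A(S_t)$.

**Reduction to the base rule.** Convexity of $F$ gives $P_t\le P_m\le\mathbb EF(v_J)$. Apply Lemma A.3, then Lemma A.2 with $\lambda=2$ and $k=t-m\ge t/3$, and then Lemma A.1(3):
$$r_{t+1}\le P_t+2\Delta_t\le2\,\mathbb EF(v_J)+\omega_t(14).\tag{8}$$

**Analysis of the base rule.** Let $e_j=F(v_j)-\min_{\mathcal K_j}F$ and $\mu=28G/\sqrt n$. The linearized regret in phase $j$ is at most $GR_j\sqrt n$. Replacing the sampled gradients by those of $F$ adds a martingale with increments bounded by $4GR_j$. Azuma's inequality gives, conditionally on the earlier phases,
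$$\Pr\big(e_j>\mu R_jz/4\big)\le e^{-z^2}\qquad(z\ge1).$$
Let $Z_j$ be the least positive integer with $e_j\le\mu R_jZ_j/4$.

Let $\tau$ be the first $j$ with $\|v_j-w^*\|>R_j/2$, or $J$ if there is none. Then $w^*\in\mathcal K_\tau$, so $F(v_\tau)=e_\tau$. In every phase, $F(v_j)\le F(v_{j-1})+e_j$. Since $\tau$ is a stopping time and the radii halve,
$$\mathbb EF(v_J)\le\mathbb E\Big[e_\tau+\sum_{j>\tau}e_j\Big]=O\big(\mathbb E[\mu R_\tau Z_\tau]\big).$$
The event $\tau=J$ contributes $O(\mu R_J)=O(GD/t^2)$.

Define
$$\varepsilon(\lambda)=\max_{\|y\|\le\lambda}\Psi(y)=\max_{w\in\mathcal K}\big(\lambda\|w-w^*\|-F(w)\big).$$
If $\tau<J$, evaluating at $w=v_\tau$ gives $\varepsilon(\mu Z_\tau)\ge\mu R_\tau Z_\tau/4$. Therefore
$$\begin{aligned}\mathbb E[\mu R_\tau Z_\tau\mathbf 1_{\tau<J}]&\le\sum_{z\ge1}\ \sum_{j:\ \mu R_jz\le4\varepsilon(\mu z)}\Pr(Z_j=z)\,\mu R_jz\\&\le8\sum_{z\ge1}e^{-(z-1)^2}\varepsilon(\mu z)\le16\sum_{z\ge1}2^{-z}\varepsilon(\mu z),\end{aligned}$$
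where the second inequality sums a geometric series in $j$.

Parts 4 and 3 of Lemma A.1 give $\varepsilon(\mu z)\le\omega_t(F,4\mu\sqrt t\,z\,\mathcal B)$, and $\mu\sqrt t=O(G\sqrt{\log t})$. Substitute into (8) and absorb the leading constants by Lemma A.1(1). This proves the bound on $r_{t+1}$.

The regret bound follows from (6) with $s=\lceil C\sqrt{\log(2T)}\rceil$, together with $GD=O(\Lambda_T)$. ∎
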